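# INTEGRABLE MULTIPLIERS FOR A DENSITY CONSTRAINT, AND ENSEMBLE KOHN–SHAM POTENTIALS, SMOOTH OFF CURVES AND POINTS, FOR ALL MOLECULES

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper derives a multiplier rule for minimising the energy of $N$ fermions over mixed states with a prescribed density $\rho$. The interaction is non-negative and form-bounded, the dimension is arbitrary, and only feasibility is assumed of $\rho$. The potential is the weakly defined $\Delta\sqrt\rho/\sqrt\rho$ minus a $\rho$-integrable function, and the rule holds among states whose density is at most a multiple of $\rho$. The rule is applied to molecules with fixed nuclei and at least two electrons. We prove that the density of a bound state has no nodal surface. We deduce that it is an ensemble ground-state density of non-interacting electrons in a $\rho$-integrable potential, unique in that class up to a constant. This potential is smooth outside a closed countable union of curves and points, but need not belong to $L^{3/2}+L^\infty$.

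## 1. Introduction and notations

When a pointwise constraint is described by a cone without interior, the abstract Lagrange multiplier, if there is one, need not be a function. Nagahisa [17] obtained multipliers which are functions by using two norms and assuming a bound, in the weaker norm, on a dense set. We study a problem for which a bound of this kind can be proved, so that no constraint qualification is needed:

$$\text{minimise}\{f(\Psi);\ \Psi\in\mathfrak X,\ 1-\|\Psi\|^2\in Y,\ \rho_\Psi-\rho\in Z\}.\tag{P}$$

Here $f$ is the energy of $N$ fermions, $\rho_\Psi$ is their density, $Y=(-\infty,0]$, and $Z$ is the non-positive cone of $L^1(R^d)$. The existence of a multiplier for (P) is the *v*-representability problem of density functional theory [12, 16]. The method of Kohn and Sham [13] presupposes a multiplier when $f$ is the kinetic energy and $\rho$ is the density of a real molecule.

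We fix $d\ge1$, $N\ge2$ and the number $s\ge1$ of spin states, and put $\mathfrak H_n=\bigwedge^nL^2(R^d;C^s)$. The space $\mathfrak X$ consists of the sequences $\Psi=(\Psi_k)$ in $\mathfrak H_N$ with $\sum_k\|\Psi_k\|_{H^1}^2<\infty$. We regard $\Psi$ as a Hilbert space valued function of $X=(x_1,\dots,x_N)$, and $\|\cdot\|$ denotes the $L^2$-norm. If $\|\Psi\|=1$, we call $\Psi$ a *state*. It represents the ensemble $\Gamma=\sum_k|\Psi_k\rangle\langle\Psi_k|$. In the variable $\Gamma$, the problem (P) is linear with the set constraint $\Gamma\ge0$.

For an integrable function $J$ on $R^{dN}$ we write

$$[J](x)=N\int J(x,x_2,\dots,x_N)\,dx_2\cdots dx_N,$$

and we set

$$\rho_\Psi=[|\Psi|^2],\qquad f(\Psi)=\|\nabla\Psi\|^2+\int W|\Psi|^2,\qquad W=\sum_{i<j}w(x_i-x_j).$$

ASSUMPTION. The function $w$ is even, measurable and non-negative, and $\int w|p|^2\le c_w\|p\|_{H^1}^2$ for all $p\in H^1(R^d)$.

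This covers $w=0$ and the Coulomb repulsion in $R^3$. Let

$$\mathfrak I=\Big\{\rho\ge0;\ \sqrt\rho\in H^1(R^d),\ \int\rho=N\Big\}.$$

If $\int\rho=N$, the constraints of (P) say that $\rho_\Psi=\rho$, and they can be met exactly when $\rho\in\mathfrak I$ [16]. The optimal value is denoted by $F(\rho)$. We put $F=+\infty$ on the rest of $L^1$; then $F$ is convex.

For $\rho\in\mathfrak I$ let $\varphi=\sqrt\rho$ and $a=\nabla\varphi/\varphi$, with $a=0$ where $\varphi=0$. A function $\sigma$ is called *admissible* if $\sqrt\sigma\in H^1$ and $0\le\sigma\le C\rho$ for some $C$. On differences of admissible functions we define

$$b(\sigma)=\int\big(|a|^2\sigma-a\cdot\nabla\sigma\big).$$

This integral converges absolutely. It is the weak form of $\int(\Delta\varphi/\varphi)\sigma$. Finally, $\mathfrak D$ denotes the linear space of all $\Phi\in\mathfrak X$ with $\rho_\Phi\le C\rho$ for some $C$.

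DEFINITION. (i) A real function $\lambda\in L^1(\rho\,dx)$ is a *multiplier* at $\rho$ if the functional $\langle v,\sigma\rangle=b(\sigma)-\int\lambda\sigma$ satisfies

$$f(\Phi)+\langle v,\rho_\Phi\rangle\ge\big(F(\rho)+\langle v,\rho\rangle\big)\|\Phi\|^2\quad\text{for all }\Phi\in\mathfrak D.\tag1$$

(ii) The density $\rho$ is *indecomposable* if $1_\Omega\varphi\in H^1$ holds only when $\int_\Omega\rho$ is $0$ or $N$.

Thus (1) says that every optimal solution of (P) is a ground state, among the states in $\mathfrak D$, for the potential $v=\Delta\varphi/\varphi-\lambda$. Our main results are the following.

**THEOREM 1.** *Let $w$ satisfy the Assumption and let $\rho\in\mathfrak I$.*

(i) *There is a multiplier $\lambda\ge0$ at $\rho$.*

(ii) *If $\rho$ is indecomposable, the multiplier is unique up to an additive constant, and*

$$\frac d{dt}F\big((1+t\eta)\rho\big)\Big|_{t=0}=-\langle v,\eta\rho\rangle\tag2$$

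*for every bounded $\eta\in C^1$ with bounded gradient and $\int\eta\rho=0$.*

(iii) *Let $w=0$. If $\rho$ is smooth and positive on a connected open set $U$ and vanishes almost everywhere outside $U$, then $\rho$ is indecomposable and $\lambda\in C^\infty(U)$.*

For the second theorem let $d=3$, and consider on $\mathfrak H_N$ the Hamiltonian

$$H=\sum_{j}\Big(-\Delta_j-\sum_l\frac{q_l}{|x_j-R_l|}\Big)+\sum_{i<j}\frac1{|x_i-x_j|}$$

of a molecule with finitely many nuclei $R_l$ of charges $q_l>0$.

**THEOREM 2.** *Let $N\ge2$, and let $\rho$ be the density of a normalised eigenfunction of $H$, or a finite convex combination of such densities. Let $S$ consist of the nuclei and the zeros of $\rho$.*

(i) *The set $S$ is closed, and is a countable union of points and analytic curves.*

(ii) *There are $v\in C^\infty(R^3\setminus S)$ with $\int|v|\rho<\infty$ and a state $\Psi$ with density $\rho$ such that*

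$$\|\nabla\Psi\|^2+\int v\rho\le\|\nabla\Phi\|^2+\int v\rho_\Phi\tag3$$

*for every state $\Phi$ with $\int v_+\rho_\Phi<\infty$. The non-zero $\Psi_k$ are ground states of the Friedrichs extension of $\sum_j(-\Delta_j+v(x_j))$ from the antisymmetric functions in $C_c^\infty((R^3\setminus S)^N)$.*

(iii) *Any $\rho$-integrable function for which some state with density $\rho$ satisfies* (3) *differs from $v$ by a constant almost everywhere.*

Much work has been done on these questions. Lieb [16] showed that the densities having a potential in $L^{3/2}+L^\infty$ are dense, while Englisch and Englisch [5] found feasible densities having none. Lammert [14] examined the failure of differentiability of $F$ in Lebesgue spaces. Existence theorems are known on lattices [3], for strictly positive densities on the one-dimensional torus [19], and for non-interacting particles on closed manifolds near the density of a gapped potential [20]. Theorem 1(i) needs neither positivity nor regularity. This matters for molecules, whose densities are not known to be positive in general.

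A recent preprint [18] constructs a molecule whose ground-state density has no ensemble Kohn–Sham potential in $L^{3/2}+L^\infty$. It is pointed out in [2] that this leaves open the existence of a potential in a larger class. Theorem 2 provides one for every molecule, and for excited states as well.

Several ideas are borrowed. The formula for $\lambda$ in Lemma 4 and its sign go back, for a given potential, to [11] and [15]. Duboscq and Pinaud [4] describe the multiplier of a density constraint through a quadratic form, for a one-body problem at positive temperature. The elimination of the potential in the proof of Theorem 1(iii) is related to the one-dimensional reduction in [1], and to the regularity of harmonic maps into an open hemisphere [10]. The main new steps are the upper bound in (6), the compactness it yields, and the exclusion of nodal surfaces in Lemma 5.

Section 2 establishes a closedness property of multipliers. Theorems 1 and 2 are proved in Sections 3 and 4. Section 5 gives an example in which $S$ contains a line.

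## 2. Preliminary results and a closedness property

Let $\psi$ be an $H^1$-function with values in a Hilbert space. We shall often use that $|\psi|\in H^1$, that $|\nabla|\psi||\le|\nabla\psi|$, and that $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$. To a state $\Psi$ we associate the function

$$\psi(x)=\sqrt N\,\Psi(x,\cdot)\in\mathfrak K=C^s\otimes\mathfrak H_{N-1}\otimes\ell^2 .$$

Since $|\psi|^2=\rho_\Psi$, we have $\|\nabla\varphi\|^2\le F(\rho)$.

Put $D_j=\nabla_j-a(x_j)$. Expanding the squares gives, for $\Phi\in\mathfrak D$,

$$Q(\Phi):=f(\Phi)+\langle v,\rho_\Phi\rangle=\int\Big(\sum_j|D_j\Phi|^2+W|\Phi|^2\Big)-\int\lambda\rho_\Phi.\tag4$$

For a state $\Psi$ with density $\rho$ we set

$$e_\Psi=\Big[\sum_j|D_j\Psi|^2+W|\Psi|^2\Big].\tag5$$

This function is integrable, and vanishes almost everywhere on $\{\rho=0\}$. A multiplier is called *$c$-dominated* if, for some optimal solution $\Psi$,

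$$0\le\lambda\rho\le e_\Psi+c\rho.\tag6$$

Two states are *equivalent* if they represent the same $\Gamma$. They then differ by a partial isometry in the index $k$, which does not change $\rho_\Psi$, $f(\Psi)$ or $e_\Psi$. Part (i) of the next lemma is essentially in [16].

**LEMMA 1.** *Let $\Psi_n$ be states with $f(\Psi_n)$ bounded, whose densities $\rho_n=\varphi_n^2$ converge to $\rho$ in $L^1$. After passing to a subsequence and to equivalent states, the following hold.*

(i) *$\Psi_n$ converges in $L^2$ to a state $\Psi$ with density $\rho$, and $f(\Psi)\le\liminf f(\Psi_n)$.*

(ii) *If $f(\Psi_n)\to F(\rho)$, then $\Psi$ is optimal, $\Psi_n\to\Psi$ in $H^1$, $\varphi_n\to\varphi$ in $H^1$ and almost everywhere, and $e_{\Psi_n}\to e_\Psi$ in $L^1$.*

*In particular,* (P) *has an optimal solution for each $\rho\in\mathfrak I$, and $F$ is lower semicontinuous on $L^1$.*

**PROOF.** Choose a locally bounded $V\ge0$, tending to infinity at infinity, such that $\int V\rho_n$ is bounded. The operator $\sum_j(-\Delta_j+V(x_j))$ has compact resolvent and bounded expectation in the ensembles $\Gamma_n$. Hence a subsequence of $\Gamma_n$ converges in trace norm, and $\Gamma_n^{1/2}$ converges in Hilbert–Schmidt norm. Represent $\Gamma_n$ by applying $\Gamma_n^{1/2}$ to a fixed orthonormal basis. Since both terms of $f$ are lower semicontinuous, (i) follows.

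In case (ii), $\Psi$ is optimal and both terms of $f$ must converge. Thus $\nabla\Psi_n$ and $\sqrt W\Psi_n$ converge in $L^2$. We may assume that $\psi_n$ and $\nabla\psi_n$ converge almost everywhere and have a common square-integrable majorant.

Consider $\nabla\varphi_n$ and $a_n\psi_n$. Both are bounded in norm by $|\nabla\psi_n|$. On $\{\varphi>0\}$ they converge almost everywhere to $\nabla\varphi$ and $a\psi$, because $\varphi_n\nabla\varphi_n=\mathrm{Re}\langle\psi_n,\nabla\psi_n\rangle$. On $\{\varphi=0\}$ they tend to zero, because $\nabla\psi=0$ there. So both converge in $L^2$. By antisymmetry, $(\nabla_j-a_n(x_j))\Psi_n\to D_j\Psi$ in $L^2$ for every $j$, which proves (ii).

For a real $V\in L^\infty$, let $H_n(V)$ be the $n$-particle Hamiltonian with external potential $V$ and interaction $w$, defined by its form on $H^1\cap\mathfrak H_n$. Let $E_n$ be the bottom of its spectrum, and put $\mu=E_N-E_{N-1}$. A *ground state for $V$* is a state with $f(\Psi)+\int V\rho_\Psi=E_N$. It is an optimal solution of (P) for its own density.

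The next lemma is a version of Lieb's density theorem.

**LEMMA 2.** *For each $\rho\in\mathfrak I$ there are $V_n\in L^\infty$ having ground states whose densities satisfy $\rho_n\to\rho$ in $L^1$, $F(\rho_n)\le F(\rho)$ and $F(\rho_n)\to F(\rho)$.*

**PROOF.** Ekeland's principle gives a minimiser $\rho_n$ of $F+n\|\cdot-\rho_n\|_{L^1}$ such that $F(\rho_n)+n\|\rho_n-\rho\|_{L^1}\le F(\rho)$. By the sum rule for subdifferentials, $\rho_n$ minimises $\sigma\mapsto F(\sigma)+\int V_n\sigma$ for some $V_n\in L^\infty$. An optimal solution for $\rho_n$ is therefore a ground state for $V_n$. Lower semicontinuity gives $F(\rho_n)\to F(\rho)$.

The sup-norms of the $V_n$ are in general unbounded. The following two lemmas give estimates which do not involve them.

**LEMMA 3.** *If $V\in L^\infty$ has a ground state with density $\rho$, then*

$$N\mu-E_N\le c,\qquad \mu-E_1\le c,$$

*where $c$ depends only on $N$, $c_w$ and an upper bound for $F(\rho)$.*

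**PROOF.** The letter $C$ denotes constants with the stated dependence. Adding a constant to $V$ changes neither quantity, so we assume $\int V\rho=0$. Then $E_N=F(\rho)\in[0,C]$. Put $h(p)=\int(|\nabla p|^2+V|p|^2)$.

We use the orbitals of [16, Theorem 1.2]. Let $m$ be the marginal of $\rho/N$ in the first coordinate $x^1$, let $\theta(t)=\int_{-\infty}^tm$, and put

$$\chi_j=(\rho/N)^{1/2}e^{2\pi ij\theta(x^1)},\qquad j=1,\dots,2N-1.$$

These functions are orthonormal. Since $\sup m\le N^{-1}\int|\nabla\rho|\le C$, we have

$$h(\chi_j)=N^{-1}\|\nabla\varphi\|^2+4\pi^2j^2\int m^3\le C.$$

Take a normalised $p$ with $h(p)\le E_1+1$. The span of the $\chi_j$ has an orthonormal basis $\xi_0,\dots,\xi_{2N-2}$ with $\xi_j\perp p$ for $j\ge1$. By invariance of the trace, $\sum_{j\ge1}h(\xi_j)\le C-E_1$. Hence some $N-1$ of these functions have total energy at most $(C-E_1)/2$.

Form the Slater determinant of these functions and $p$, all with the same spin. We have $|\xi_j|^2\le2\rho$, and $w*\rho\le C$ by the Assumption. Each exchange term is bounded by the corresponding direct term, so the interaction energy is at most $C$. Therefore

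$$0\le E_N\le E_1+1+(C-E_1)/2+C,$$

which gives $E_1\ge-C$. As $w\ge0$, we have $E_{N-1}\ge(N-1)E_1$. Hence $\mu\le C$, and the lemma follows.

**LEMMA 4.** *Under the hypotheses of Lemma 3, there is a $c$-dominated multiplier $\lambda$ at $\rho$ such that*

$$\int(V-\mu)\sigma=b(\sigma)-\int\lambda\sigma\quad\text{for all admissible }\sigma.\tag7$$

**PROOF.** Let $\Psi$ be the ground state, and define

$$\beta=\Big[\sum_{j\ge2}|\nabla_j\Psi|^2+\Big(W+\sum_{j\ge2}V(x_j)-E_{N-1}\Big)|\Psi|^2\Big],\qquad\lambda\rho=[|D_1\Psi|^2]+\beta.$$

Both expressions are integrable and vanish almost everywhere on $\{\rho=0\}$. For almost every $x$, the function $\Psi(x,\cdot)$ is an antisymmetric $H^1$-function of $N-1$ particles. Since $w\ge0$, it follows that $\beta\ge0$. Hence $\lambda\ge0$.

The form of $H_N(V)$ commutes with permutations, so the weak eigenvalue equation holds for all $H^1$ test functions. Let $\sigma$ be admissible and put $r=\sigma/(\rho+\varepsilon)$. Then $r\in H^1\cap L^\infty$ and $\varphi\nabla r\in L^2$, so that $r(x_1)\Psi\in H^1$. We test with this function, take real parts, and use $[|\nabla_1\Psi|^2]=|a|^2\rho+[|D_1\Psi|^2]$. This gives

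$$\int\rho a\cdot\nabla r+\int r\rho\,(|a|^2+\lambda+V-\mu)=0.$$

With $t=\rho/(\rho+\varepsilon)$ we have

$$r\rho=t\sigma,\qquad\rho a\cdot\nabla r=t\,a\cdot\nabla\sigma-2t^2|a|^2\sigma.\tag8$$

Dominated convergence as $\varepsilon\to0$ yields (7). Consequently, for $\Phi\in\mathfrak D$,

$$Q(\Phi)=f(\Phi)+\int(V-\mu)\rho_\Phi\ge(E_N-N\mu)\|\Phi\|^2,$$

with equality at $\Psi$. Thus $\lambda$ is a multiplier.

To obtain the upper bound, we apply (7) in the other variables. For a measurable $\Omega\subset R^d$, let $\sigma_\Omega$ be the sum over $j\ge2$ of the $x_j$-marginals of $N1_\Omega(x_1)|\Psi|^2$. It is admissible, since $\sigma_\Omega\le(N-1)\rho$ and $1_\Omega(x_1)\Psi$ is $H^1$ in $x_2$. By (7) and $\lambda\ge0$,

$$\int_\Omega\Big[\sum_{j\ge2}\big(|\nabla_j\Psi|^2+(V(x_j)-\mu)|\Psi|^2\big)\Big]=\int_\Omega\Big[\sum_{j\ge2}|D_j\Psi|^2\Big]-\int\lambda\sigma_\Omega\le\int_\Omega\Big[\sum_{j\ge2}|D_j\Psi|^2\Big].$$

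Now $\Omega$ is arbitrary, and $(N-1)\mu-E_{N-1}=N\mu-E_N\le c$. This proves (6).

We can now state the closedness property.

**THEOREM 3.** *Let $\rho_n,\rho\in\mathfrak I$, with $\rho_n\to\rho$ in $L^1$ and $F(\rho_n)\to F(\rho)$. Let $\lambda_n$ be a $c$-dominated multiplier at $\rho_n$, with $c$ independent of $n$. Then there is a $c$-dominated multiplier $\lambda$ at $\rho$ such that, along a subsequence,*

$$\int\lambda_n\rho_nr_n\to\int\lambda\rho r\tag9$$

*whenever the $r_n$ are uniformly bounded and $r_n\to r$ almost everywhere on $\{\rho>0\}$.*

**PROOF.** Apply Lemma 1(ii) to the optimal solutions $\Psi_n$ appearing in (6). The majorants $e_{\Psi_n}+c\rho_n$ converge in $L^1$ to $e_\Psi+c\rho$. By the Dunford–Pettis theorem, a subsequence of $\lambda_n\rho_n$ converges weakly in $L^1$. The limit lies between $0$ and $e_\Psi+c\rho$, so it has the form $\lambda\rho$ and satisfies (6). The majorants also show that $\int\lambda_n\rho_n|r_n-r|\to0$, where we set $r=0$ on $\{\rho=0\}$. This gives (9).

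It remains to prove (1). Let $Q_n$ denote the form (4) belonging to $\rho_n$ and $\lambda_n$. By Lemma 1 and (9), $Q_n(\Psi_n)\to Q(\Psi)$. Given $\Phi\in\mathfrak D$, put

$$m_n=\frac{2\varphi_n}{\varphi+\varphi_n+1/n},\qquad\Phi_n=\Phi\prod_jm_n(x_j).$$

We have $0\le m_n\le2$, $m_n\varphi\le2\varphi_n$ and $\varphi\nabla m_n\in L^2$. Hence $\Phi_n\in\mathfrak X$, and $\rho_{\Phi_n}\le C\rho_n$ with $C$ independent of $n$. Also $m_n\to1$ almost everywhere on $\{\varphi>0\}$. Furthermore,

$$\varphi(\nabla m_n-m_na_n)=-\frac{m_n\varphi}{\varphi+\varphi_n+1/n}(\nabla\varphi+\nabla\varphi_n)\longrightarrow-\varphi a\quad\text{in }L^2.$$

Since $\rho_\Phi\le C\varphi^2$, and since $\Phi$ and $\nabla\Phi$ vanish almost everywhere where some $\varphi(x_j)=0$, it follows that

$$\Phi_n\to\Phi,\qquad\sqrt W\Phi_n\to\sqrt W\Phi,\qquad(\nabla_j-a_n(x_j))\Phi_n\to D_j\Phi\quad\text{in }L^2.$$

Using (9) with $r_n=\rho_{\Phi_n}/\rho_n$, we obtain $Q_n(\Phi_n)\to Q(\Phi)$. Now (1) is the limit of the inequalities $Q_n(\Phi_n)\ge Q_n(\Psi_n)\|\Phi_n\|^2$, and the theorem is proved.

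## 3. Proof of Theorem 1

**PROOF OF (i).** Apply Lemma 4 to the sequence of Lemma 2, and then apply Theorem 3. The resulting multiplier is $c$-dominated, where $c$ depends only on $N$, $c_w$ and an upper bound for $F(\rho)$.

**PROOF OF (ii).** Let $\delta$ be the difference of two multipliers, and let $\Psi$ be optimal. For either multiplier, $Q-Q(\Psi)\|\cdot\|^2$ is a non-negative Hermitian form on $\mathfrak D$ which vanishes at $\Psi$. By the Cauchy–Schwarz inequality, $\Psi$ is orthogonal in both forms to $J\Psi$, for every real symmetric $J\in C_c^\infty$. Subtracting, we find a constant $c_0$ with

$$\Big(\sum_j\delta(x_j)-c_0\Big)|\Psi|^2=0\quad\text{almost everywhere}.$$

For every real $t$, therefore,

$$1_{\{\delta(x_1)<t\}}\Psi=1_{\{\sum_{j\ge2}\delta(x_j)>c_0-t\}}\Psi.$$

The right side is $H^1$ in $x_1$. Taking the norm in the other variables gives $1_{\{\delta<t\}}\varphi\in H^1$. As $\rho$ is indecomposable, $\delta$ is constant $\rho$-almost everywhere.

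Now let $\rho_t=(1+t\eta)\rho$. For small $|t|$ we have $\rho_t\in\mathfrak I$, so the convex function $F(\rho_t)$ is continuous near $0$. By the proof of (i), the $\rho_t$ have $c$-dominated multipliers $\lambda_t$ with a common $c$. Applying (1) at $\rho$ and at $\rho_t$ gives

$$-t\langle v,\eta\rho\rangle\le F(\rho_t)-F(\rho)\le-t\langle v_t,\eta\rho\rangle.$$

Since $a_t-a\to0$ uniformly, $b_t(\eta\rho)\to b(\eta\rho)$. Apply Theorem 3 along any sequence $t\to0$, with $r_t=\eta/(1+t\eta)$. By uniqueness and $\int\eta\rho=0$, we get $\int\lambda_t\eta\rho\to\int\lambda\eta\rho$. This proves (2).

**PROOF OF (iii).** If $1_\Omega\varphi\in H^1$, then $1_\Omega\in H^1_{\rm loc}(U)$, so $1_\Omega$ is constant on $U$. Thus $\rho$ is indecomposable, and it suffices to treat the multiplier constructed in (i). We keep the sequences $V_n,\Psi_n,\lambda_n$ of that construction. Put $h_n=-\Delta+V_n$, let $\varepsilon_n$ be the bottom of its spectrum, and put $K_n=\mu_n-\varepsilon_n$.

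Since $w=0$, the aufbau principle applies: for some $\nu$, the one-particle density matrix of $\Psi_n$ lies between the spectral projections $1_{\{h_n<\nu\}}$ and $1_{\{h_n\le\nu\}}$. It has trace $N$, so $\varepsilon_n$ is an eigenvalue. The eigenspace is $g_n\otimes C^s$, where $g_n>0$ and $\|g_n\|=1$. This space is either fully occupied or contains all the particles. In both cases

$$0<g_n\le\varphi_n.\tag{10}$$

The operator $\Lambda_n=H_{N-1}(V_n)-E_{N-1}\ge0$ acts on $\mathfrak K$ and commutes with $h_n$. The eigenvalue equation reads $(h_n-\varepsilon_n)\psi_n=(K_n-\Lambda_n)\psi_n$. As $h_n-\varepsilon_n\ge0$, the joint spectral theorem gives $K_n\ge0$ and

$$(h_n-\varepsilon_n)\psi_n=M_n\psi_n,\qquad M_n=(K_n-\Lambda_n)_+.$$

By Lemma 3, $M_n$ has operator norm at most $K_n\le c$. For $\xi\in C_c^\infty(U)$ it follows that

$$\int(g_n\nabla\psi_n-\psi_n\nabla g_n)\cdot\nabla\xi=\int g_nM_n\psi_n\,\xi.\tag{11}$$

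For real $p\in H^1$ with $|p|\le C\varphi_n$, formula (7) with $\sigma=p^2$ gives

$$\int\big(|\nabla p|^2+(V_n-\mu_n)p^2\big)=\int\big(|\nabla p-a_np|^2-\lambda_np^2\big).$$

Taking $p=g_n$ and using (10), we see that $g_n$ is bounded in $H^1$. Polarising between $g_n$ and $\varphi_n\xi$, we obtain

$$\int(\varphi_n\nabla g_n-g_n\nabla\varphi_n)\cdot\nabla\xi=\int(\lambda_n-K_n)\rho_n\frac{g_n}{\varphi_n}\xi.\tag{12}$$

Pass to a subsequence such that $K_n\to K$, $M_n\to M$ in the weak operator topology, and $g_n\to g$ weakly in $H^1$ and almost everywhere. By (10), $g_n\to g$ in $L^2$, so $\|g\|=1$ and $0\le g\le\varphi$. Put $u=g/\varphi\in H^1_{\rm loc}(U)$. By (9), the limit of (12) is

$$-\operatorname{div}(\rho\nabla u)+K\rho u=\lambda\rho u\ge0\quad\text{in }U.\tag{13}$$

As $u\not\equiv0$ and $U$ is connected, the weak Harnack inequality [9, Theorem 8.18] shows that $u$ is locally bounded away from zero.

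Hence $z=\psi/g$ is a locally bounded $H^1_{\rm loc}$-function with values in $\mathfrak K$, and $|z|=1/u\ge1$. The limit of (11) is

$$-\operatorname{div}(g^2\nabla z)=g^2Mz,\qquad g^2=\rho/|z|^2.\tag{14}$$

For each unit vector $e\in\mathfrak K$, the function $\mathrm{Re}\langle e,z\rangle$ solves a scalar, locally uniformly elliptic equation with locally bounded right side. The bounds do not depend on $e$. The De Giorgi–Nash estimate [9, Theorem 8.24] therefore gives $z\in C^{0,\alpha}$ on each relatively compact ball.

If $z\in C^{k,\alpha}$, then the coefficient and the right side of (14) belong to $C^{k,\alpha}$. The Schauder estimates, again uniform in $e$, give $z\in C^{k+1,\alpha}$ locally. Thus $z$ and $u=1/|z|$ are smooth, and (13) shows that $\lambda$ is smooth. This completes the proof of Theorem 1.

## 4. Proof of Theorem 2

Eigenfunctions of $H$ belong to $H^2$, and are analytic on the connected open set where no two particles and no particle and nucleus coincide. We use two further results of Fournais, M. and T. Hoffmann-Ostenhof and Østergaard Sørensen.

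(a) The density of an eigenfunction is real analytic away from the nuclei [7].

(b) Near a configuration whose only coincidence is $x_1=x_2$, an eigenfunction has the form $A+|x_1-x_2|B$ with $A$ and $B$ real analytic [8]. (The proof in [8] is written for atoms. It is local, and uses only the analyticity of the remaining potential near that configuration.)

**LEMMA 5.** *If $N\ge2$, the density of an eigenfunction of $H$ does not vanish on any piece of analytic surface.*

**PROOF.** Suppose that the density vanishes on such a piece $\Sigma$, which we may take to avoid the nuclei. Choose $x_0\in\Sigma$ and a configuration $X_0=(x_0,x_0,x_3,\dots,x_N)$ with no other coincidence. Let $\Psi$ be a non-zero real or imaginary part of a spin component of the eigenfunction.

With $r=|x_1-x_2|$, we have $\Psi=A+rB$ near $X_0$. By continuity, Fatou's lemma and antisymmetry of the eigenfunction, $\Psi=0$ there whenever $x_1\in\Sigma$ or $x_2\in\Sigma$. By analyticity, $\Psi$ does not vanish on an open set, so $A$ and $B$ are not both zero.

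We first separate $A$ and $B$. Suppose that analytic functions satisfy $A'+rB'=0$ near a point where $r=0$, on a manifold on which $x_1-x_2$ forms part of a coordinate system. On the line $x_1-x_2=t\omega$, $|\omega|=1$, both $A'+tB'$ and $A'-tB'$ vanish on an interval. Hence $A'=B'=0$.

Applied to the hypersurfaces $\{x_1\in\Sigma\}$ and $\{x_2\in\Sigma\}$, this shows that $A$ and $B$ vanish on both. We also apply it to $r$ times the equation $\Delta\Psi=(V+1/r)\Psi$, in which $V$ is analytic near $X_0$. The expression

$$r\Delta(rB)=4B+2(x_1-x_2)\cdot(\nabla_1-\nabla_2)B+r^2\Delta B$$

is analytic, so we obtain

$$\Delta A=VA+B,\qquad r\Delta(rB)=A+r^2VB.$$

Take $X_0$ as the origin of $R^{3N}$. Let $k$ be the least degree occurring in the Taylor series of $A$ or $B$, and let $A_k,B_k$ be the terms of that degree. Then

$$\Delta A_k=0,\qquad\Delta(rB_k)=A_k/r.\tag{15}$$

Let $y_1,y_2$ be the components of $x_1,x_2$ normal to $\Sigma$ at $x_0$, and put $\partial_i=\partial/\partial y_i$. The polynomials $A_k$ and $B_k$ vanish on $\{y_1=0\}$ and on $\{y_2=0\}$. By the reflection principle, $A_k$ is odd in each of $y_1$ and $y_2$.

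We now show that $A_k=0$. The operator $L=\Delta-X\cdot\nabla+k+1$ is symmetric for the measure $d\gamma=e^{-|X|^2/2}dX$. Put $A^+=(y_2-\partial_2)A_k$. From (15) and homogeneity,

$$LA^+=0,\qquad L(rB_k)=A_k/r.$$

Both $A^+$ and $rB_k$ vanish on $\{y_1=0\}$, and $rB_k\in H^2_{\rm loc}$. Green's formula on the half-space gives

$$\int_{y_1>0}\Big(y_2A_k^2-\tfrac12\partial_2(A_k^2)\Big)\frac{d\gamma}r=0.$$

The bracket is odd in $y_2$. Let $r'$ be obtained from $r$ by replacing $y_1-y_2$ by $y=y_1+y_2$. Put $G=1/r-1/r'$ and $O=\{y_1>0,\ y_2>0\}$. Folding the half-space onto $O$, we get

$$\int_O\Big(y_2A_k^2-\tfrac12\partial_2(A_k^2)\Big)G\,d\gamma=0.$$

The same identity holds with the indices $1$ and $2$ exchanged. We add the two and integrate by parts in the direction $\partial=\partial_1+\partial_2$. The function $r$ is constant in this direction, so $\partial G=2y/r'^3$. There are no boundary terms, since $A_k=0$ on the boundary of $O$. Hence

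$$0=\int_O\Big(yA_k^2-\tfrac12\partial(A_k^2)\Big)G\,d\gamma=\frac12\int_OA_k^2\Big(yG+\frac{2y}{r'^3}\Big)d\gamma.$$

On $O$ we have $y>0$ and $r<r'$, so that $G>0$. Therefore $A_k=0$.

By (15), $rB_k$ is now harmonic and homogeneous, hence a polynomial. The separation argument gives $B_k=0$. This contradicts the choice of $k$, and the lemma is proved.

**PROOF OF THEOREM 2.** By (a), $S$ is closed, and away from the nuclei it is a real analytic set. Such a set is a locally finite union of analytic submanifolds. By Lemma 5, applied to one eigenfunction in the combination, these have dimension at most one. This proves (i).

It follows that $U=R^3\setminus S$ is connected and has full measure. Moreover $S$ has zero $H^1$-capacity, being a countable union of sets of finite length [6, Section 4.7].

We apply Theorem 1 to $\rho$ with $w=0$. Let $\Psi$ be an optimal solution, and put

$$v=\Delta\varphi/\varphi-\lambda\in C^\infty(U).$$

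Since eigenfunctions belong to $H^2$, we have $\rho\in H^2(R^3)$ and $\Delta\rho\in L^1$. Thus $\varphi\Delta\varphi=\frac12\Delta\rho-|\nabla\varphi|^2$ is integrable on $U$, and $\int|v|\rho<\infty$.

For admissible $\sigma$ and $r=\sigma/(\rho+\varepsilon)$, we have $\int\rho a\cdot\nabla r=-\frac12\int r\Delta\rho$. Letting $\varepsilon\to0$ and using (8) gives

$$b(\sigma)=\int(\Delta\varphi/\varphi)\sigma.\tag{16}$$

With $E=\|\nabla\Psi\|^2+\int v\rho$, the inequality (1) therefore becomes

$$\|\nabla\Phi\|^2+\int v\rho_\Phi\ge E\|\Phi\|^2\quad\text{for all }\Phi\in\mathfrak D.\tag{17}$$

Now let $\Phi$ be any state with $\int v_+\rho_\Phi<\infty$. We approximate it in three steps. First multiply by $\min(1,m/|\Phi|)$, with $m$ large. Next multiply by a smooth symmetric cut-off of compact support. Finally multiply by $\prod_j(1-\zeta(x_j))$, where $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta=1$ near the relevant compact part of $S$, and $\|\zeta\|_{H^1}$ is small. Such $\zeta$ exist because $S$ has zero capacity.

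We obtain bounded $\Phi_n\in\mathfrak X$ with compact support in $U^N$, such that $|\Phi_n|\le|\Phi|$ and $\Phi_n\to\Phi$ in $H^1$ and almost everywhere. These belong to $\mathfrak D$. Apply (17) to $\Phi_n$, with dominated convergence for $v_+$ and Fatou's lemma for $v_-$. This gives $\int v_-\rho_\Phi<\infty$ and (3).

By (17), the operator in (ii) is bounded below by $E$. For $\Phi=\Psi$ the approximations also converge in $L^2(\sum_j|v(x_j)|\,dX)$. After mollification, they show that the $\Psi_k$ lie in the form domain of the Friedrichs extension and have total energy $E$. So each non-zero $\Psi_k$ is a ground state, which proves (ii).

Finally let $v'$ be as in (iii). Its minimising state is optimal for (P) with $w=0$. By (16), $\Delta\varphi/\varphi-v'$ is a multiplier at $\rho$. Theorem 1(ii) shows that $v'-v$ is constant almost everywhere, completing the proof.

## 5. An example and concluding remarks

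We show that curves cannot be omitted from Theorem 2. Take two electrons with parallel spins and one nucleus of charge $q$ at the origin. Consider the antisymmetric functions satisfying

$$\Psi(Ox_1,Ox_2)=(\det O)\,\Psi(x_1,x_2)\tag{18}$$

for every orthogonal map $O$ that fixes the third axis pointwise. They form a closed subspace which reduces $H$.

In cylindrical coordinates these functions are odd in the difference of the two angles. Each electron therefore has non-zero angular momentum about the axis. On such one-electron functions, $-\Delta-q/|x|$ has lowest eigenvalue $-q^2/16$ and essential spectrum $[0,\infty)$. As the repulsion is positive, the essential spectrum of $H$ on the subspace lies in $[-q^2/16,\infty)$.

The determinant of the two $2p$ orbitals perpendicular to the axis satisfies (18), and has energy $-q^2/8+O(q)$. Hence, for large $q$, the subspace contains an eigenfunction.

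The associated function $\psi$ is in $H^2(R^3;\mathfrak K)$ and so is continuous. For $x$ on the axis, (18) says that $\psi(x)$ is invariant under rotations about the axis and odd under reflections in planes containing it. Thus $\psi(x)=0$, and $S$ contains the whole axis.

For this density, the potential $v$ does not belong to $L^p$, for any $p>3/2$, near any point of the axis. Indeed, by (13) the function $g\in H^1$ satisfies

$$-\Delta g+(v+K)g=0,\qquad0<g\le\varphi\quad\text{in }U.$$

If $v$ were in $L^p$ near such a point, the equation would extend across $S$, which has zero capacity. Harnack's inequality would then bound $g$ away from zero there, whereas $\varphi$ tends to zero. (Compare the obstruction caused by zeros of the density in [2].) By Theorem 2(iii), no other $\rho$-integrable potential avoids this singularity.

We conclude with three remarks on the scope of the results.

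First, the term $b$ in Theorem 1 cannot in general be replaced by a function. If $w=0$ and $N\le s$, all particles may occupy the orbital $\varphi/\sqrt N$, and $\lambda=0$ is a multiplier. The potential is then $\Delta\varphi/\varphi$, however irregular $\varphi$ may be. Theorem 1 shows that the Pauli principle and the interaction add only a $\rho$-integrable function to this explicit term.

Second, all our statements concern ensembles. We do not assert that the Kohn–Sham state is a single determinant, and we give no pointwise bound on $v$ at infinity.

Third, the eigenfunction in the example is an excited state. We have not determined whether the density of a molecular ground state can vanish at a point or along a curve. Theorem 2 gives the existence and uniqueness of its Kohn–Sham potential in either case.

## References

[1] F. Aryasetiawan and M. J. Stott, "Effective potentials in density-functional theory", *Phys. Rev. B* **38** (1988) 2974–2987.

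[2] É. Cancès, T. Duez, J. van Gog, A. B. Lauritsen, M. Lewin, J. Oldenburg and J. Toulouse, "Variational and geometric time-dependent density-functional theory of electronic systems", arXiv:2611.21431.

[3] J. T. Chayes, L. Chayes and M. B. Ruskai, "Density functional approach to quantum lattice systems", *J. Stat. Phys.* **38** (1985) 497–518.

[4] R. Duboscq and O. Pinaud, "A constrained optimization problem in quantum statistical physics", arXiv:1904.00600.

[5] H. Englisch and R. Englisch, "Hohenberg–Kohn theorem and non-V-representable densities", *Physica A* **121** (1983) 253–268.

[6] L. C. Evans and R. F. Gariepy, *Measure theory and fine properties of functions* (CRC Press, Boca Raton, 1992).

[7] S. Fournais, M. Hoffmann-Ostenhof, T. Hoffmann-Ostenhof and T. Østergaard Sørensen, "Analyticity of the density of electronic wavefunctions", *Ark. Mat.* **42** (2004) 87–106.

[8] S. Fournais, M. Hoffmann-Ostenhof, T. Hoffmann-Ostenhof and T. Østergaard Sørensen, "Analytic structure of many-body Coulombic wave functions", *Comm. Math. Phys.* **289** (2009) 291–310.

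[9] D. Gilbarg and N. S. Trudinger, *Elliptic partial differential equations of second order*, 2nd ed. (Springer-Verlag, Berlin, 1983).

[10] S. Hildebrandt, H. Kaul and K.-O. Widman, "An existence theorem for harmonic mappings of Riemannian manifolds", *Acta Math.* **138** (1977) 1–16.

[11] M. Hoffmann-Ostenhof and T. Hoffmann-Ostenhof, "'Schrödinger inequalities' and asymptotic behavior of the electron density of atoms and molecules", *Phys. Rev. A* **16** (1977) 1782–1785.

[12] P. Hohenberg and W. Kohn, "Inhomogeneous electron gas", *Phys. Rev.* **136** (1964) B864–B871.

[13] W. Kohn and L. J. Sham, "Self-consistent equations including exchange and correlation effects", *Phys. Rev.* **140** (1965) A1133–A1138.

[14] P. E. Lammert, "Differentiability of Lieb functional in electronic density functional theory", *Int. J. Quantum Chem.* **107** (2007) 1943–1953.

[15] M. Levy, J. P. Perdew and V. Sahni, "Exact differential equation for the density and ionization energy of a many-particle system", *Phys. Rev. A* **30** (1984) 2745–2748.

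[16] E. H. Lieb, "Density functionals for Coulomb systems", *Int. J. Quantum Chem.* **24** (1983) 243–277.

[17] Y. Nagahisa, "Necessary conditions for a mathematical programming problem with set and cone constraints", *J. Austral. Math. Soc. Ser. B* (1988).

[18] OpenAI, "A Coulomb ground-state density without Kohn–Sham ensemble representation", preprint (2026), github.com/openai/math.

[19] S. M. Sutter, M. Penz, M. Ruggenthaler, R. van Leeuwen and K. J. H. Giesbertz, "Solution of the v-representability problem on a one-dimensional torus", arXiv:2312.07225.

[20] "Local well-posedness of Kohn–Sham inversion on closed manifolds", arXiv:2612.46419.
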